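\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,framed}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{result}{Result}
\newcommand{\x}{\mathbf{x}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\poly}{\operatorname{poly}}

\begin{document}
\title{Sublinear Complexity Filtering with Stochastic Dominance Bounds: Multivariate Totally Positive Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A hidden Markov model (HMM) whose state has $d$ coordinates, with $S$ values each, has $X=S^d$ states. The optimal filter and the low rank filters that bound it take at least $X$ operations per observation. This paper shows that multivariate total positivity (MTP2) removes $d$ from the exponent of $S$. We construct a randomized online filter whose $k$th step costs $Sk^2=X^{1/d}k^2$ operations times a logarithmic factor raised to the power $O(d^4)$. With high probability it sandwiches the posterior between two nearby distributions in first order stochastic dominance. The model is accessed only by pointwise evaluation, and no mixing, weak coupling, smoothness or log-concavity is assumed. The same method samples from any positive MTP2 distribution on $\{1,\ldots,S\}^d$, and estimates its normalizing constant, in time nearly linear in $S$ for each fixed $d$. The exponent of $S$ is optimal. In contrast, accurate bounds in the multivariate likelihood ratio order require $\Omega(\sqrt{SX})$ evaluations.
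\end{abstract}

\section{Introduction}
Large state spaces in filtering usually arise because the state has several components. Write $[S]=\{1,\ldots,S\}$ with $S\ge2$, and let $\{\x_k\}$ be a Markov chain on $[S]^d$ with transition probabilities $P(x,z)$. It is seen through observations $\{y_k\}$ with likelihood $B(z,y)$. The posterior $\pi_k(z)=\prob(\x_k=z\mid y_{1:k})$ obeys
\begin{equation}\label{eq:filter}
\pi_k(z)\ \propto\ B(z,y_k)\sum_x\pi_{k-1}(x)P(x,z).
\end{equation}
With $X=S^d$, one step of (\ref{eq:filter}) costs $O(X^2)$ operations. Merely writing down $\pi_k$ costs $X$.

\subsection*{Motivation and Main Results}
Krishnamurthy and Rojas \cite{KR14} proposed using total positivity to replace (\ref{eq:filter}) by cheaper recursions that provably bound it. They substitute matrices of rank $R$ for $P$, which gives cost $O(RX)$, and their large scale example is a multivariate HMM. Even at rank one, this cost has the dimension in the exponent of $S$. We ask: \emph{does total positivity allow provable bounds on the filter without visiting most of the state space?} It does, and the paper has four results.

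\noindent 1. \emph{Bounds in sublinear time.} Suppose that the posterior of the state path is MTP2. Theorem~\ref{thm:main} gives upper and lower bounds on $\pi_k$, and on the likelihood of the data, at a cost nearly linear in $S$. Filtering and smoothing expectations can then be estimated to accuracy $\epsilon$. Apart from logarithmic factors, the exponents of $S$, of the horizon and of $1/\epsilon$ do not depend on $d$.

\noindent 2. \emph{An importance distribution for every MTP2 law.} Theorem~\ref{thm:is} shows that, outside a negligible set, an MTP2 function of a fixed number of variables is determined up to a small factor by nearly $S$ parameters. These can be computed in nearly $S$ operations. The key is a combinatorial bound on the increments of a supermodular function on a sublattice (Lemma~\ref{lem:key}).

\noindent 3. \emph{A filter whose approximation errors do not accumulate.} An approximate posterior need not be MTP2, so Theorem~\ref{thm:is} cannot simply be iterated. In Sec.~\ref{sec:filter} the earlier approximations serve only to guide a branching process, which evaluates an exactly MTP2 function without bias.

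\noindent 4. \emph{Lower bounds.} Theorem~\ref{thm:lower} shows that order $S$ evaluations are necessary, and that order $X$ are necessary without total positivity. It also shows that accurate bounds in the TP2 order used in \cite{KR14} cannot avoid an exponent growing with $d$.

\subsection*{Related Work}
When the coordinates evolve independently, (\ref{eq:filter}) can be computed exactly in $O(dSX)$ operations \cite{GJ97}; see \cite{BS26} for a recent tensor formulation. Factored and localized filters are much cheaper, but their error bounds rely on mixing, or on local and weak interaction \cite{BK98,RvH15,RW22}. Importance sampling needs a sample size that is roughly exponential in the relative entropy of the target with respect to the proposal \cite{CD18}. This is of order $X$ when a diffuse prediction meets an accurate sensor.

\emph{Maximizing} an MTP2 function is well understood. The maximizers depend monotonically on parameters \cite{Top78}, and in fixed dimension a divide and conquer search takes nearly $S$ steps \cite{AP88}. \emph{Summation} is harder. There is a polynomial time approximation scheme for the ferromagnetic Ising model with fields of one sign \cite{JS93}, while arbitrary fields make that problem \#BIS-hard \cite{GJ07}. Monotone coupling from the past \cite{PW96} is exact but can be slow. Variational methods \cite{Ruo12,DK14} give bounds whose gap cannot be prescribed. We know of no earlier method that sums or filters general MTP2 models with an exponent of $S$ independent of $d$.

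Several of our tools are borrowed. Lemma~\ref{lem:local} adapts the search of \cite{AP88} and uses the classical description of a sublattice by pairs of coordinates \cite{QT08}. Approximating a monotone function of one variable by a short staircase is standard in dynamic programming \cite{HKL14}. The principle that crude counts can be refined by sampling is due to Sinclair and Jerrum \cite{SJ89}, and our branching version is close to \cite{AV94,GJL17}. The main new ingredients are Lemmas~\ref{lem:key} and~\ref{lem:line}.

\section{Stochastic Dominance Bounds in Sublinear Time}
This section specifies the model and states the main theorem. The algorithm behind it is developed in Secs.~\ref{sec:is} and~\ref{sec:filter}.

\subsection{Preliminary Definitions}
Points of $[S]^D$ are ordered coordinatewise. We write $x\wedge w$ and $x\vee w$ for the coordinatewise minimum and maximum, and $[a,b]=\{x:a\le x\le b\}$ for a \emph{box}. A \emph{sublattice} is a nonempty set closed under $\wedge$ and $\vee$. For positive numbers, $u=e^{\pm\theta}v$ means $|\log(u/v)|\le\theta$. The \emph{oscillation} of a function is its maximum minus its minimum. Throughout, $\ell=\lceil\log_2S\rceil+1$, and constants in $O(\cdot)$ and $\poly(\cdot)$ are absolute.

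\begin{definition}[MTP2]
A function $f\ge0$ on $[S]^D$ is MTP2 if $f(x\vee w)f(x\wedge w)\ge f(x)f(w)$ for all $x,w$. If $f\not\equiv0$, its support is then a sublattice on which $F=\log f$ is supermodular:
\[F(x\vee w)+F(x\wedge w)\ge F(x)+F(w).\]
\end{definition}

\begin{result}[\cite{KR80}]\label{res:kr}
Products of MTP2 functions are MTP2. Summing an MTP2 function over some coordinates gives an MTP2 function of the remaining ones. A strictly positive function on $[S]^D$ is MTP2 if it is MTP2 in each pair of coordinates with the others fixed.
\end{result}

\begin{definition}[Stochastic orders]
For probability mass functions (pmfs), $\mu\ge_s\pi$ if every nondecreasing function has at least as large a mean under $\mu$ as under $\pi$. The stronger relation $\mu\ge_{\rm TP2}\pi$ means $\mu(x)\pi(w)\le\mu(x\vee w)\pi(x\wedge w)$ for all $x,w$.
\end{definition}

An \emph{operation} is an exact real arithmetic operation (including $\exp$ and $\log$), a comparison, a memory access, a uniform random draw, or one evaluation of a given function. A pmf on $[S]^D$ is \emph{explicit} if it is stored so that it can be evaluated and sampled in $\poly(D,\ell)$ operations, with no further access to the model.

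\subsection{Signal Model}
The observations are conditionally independent given the states, and may be discrete or continuous. The joint density is
\begin{equation}\label{eq:joint}
p(\x_{0:k},y_{1:k})=\pi_0(\x_0)\prod_{j=1}^kP(\x_{j-1},\x_j)B(\x_j,y_j).
\end{equation}
We make two assumptions.
\begin{itemize}
\item[(A1)] The functions $\pi_0$, $P$ and $B$ are strictly positive and can be evaluated pointwise. Their values may be arbitrarily small.
\item[(A2)] For every $k$ and $y_{1:k}$, the density (\ref{eq:joint}) is MTP2 in the $d(k+1)$ coordinates of $\x_{0:k}$.
\end{itemize}

Assumption (A2) holds whenever the law of each path $\x_{0:k}$ is MTP2 and each $B(\cdot,y)$ is MTP2. One example has the dynamics of \cite{KR14}: independent chains whose transition matrices have nonnegative $2\times2$ minors. These may be observed by any conditionally independent collection of sensors of two kinds:
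\begin{itemize}
\item a sensor of a single coordinate, with an arbitrary likelihood;
\item a sensor of $h(z_l)-\tilde h(z_m)$ in additive log-concave noise, where $h,\tilde h$ are nondecreasing.
\end{itemize}
The first kind can make the posterior rough and highly multimodal. The second can couple the coordinates arbitrarily strongly.

\subsection{Upper and Lower Bounds to the Posterior}
Let $\delta_{\min}$ and $\delta_{\max}$ be the unit masses at $(1,\ldots,1)$ and $(S,\ldots,S)$.

\begin{framed}
\begin{theorem}[Sublinear filtering]\label{thm:main}
Assume (A1) and (A2). Fix a horizon $T$, $\theta\in(0,1]$ and $\alpha\in(0,1/2]$. Put $\Lambda=2+\log(ST/\alpha)$ and $\gamma=(1-\alpha)e^{-\theta}$. There is a randomized online algorithm, with no offline stage, that on reading $y_k$ performs at most
\[S\,k^2\,(\Lambda/\theta)^{O(d^4)}\]
operations and returns a number $c_k$ and an explicit pmf $\nu_k$ on $[S]^d$. With probability at least $1-\alpha$, over the observations and the algorithm's draws, the following hold for all $k\le T$.
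\begin{enumerate}
\item We have $e^{-\theta}c_k\le p(y_{1:k})\le c_k/\gamma$, and for every $A\subseteq[S]^d$,
\begin{equation}\label{eq:main}
\gamma\,\nu_k(A)\le\pi_k(A)\le e^\theta\nu_k(A)+\alpha.
\end{equation}
\item The pmfs $\underline\pi_k=\gamma\nu_k+(1-\gamma)\delta_{\min}$ and $\bar\pi_k=\gamma\nu_k+(1-\gamma)\delta_{\max}$ satisfy
\[\underline\pi_k\le_s\pi_k\le_s\bar\pi_k,\]
and each is within $\theta+\alpha$ of $\pi_k$ in total variation.
\item Let $\varphi$ be a function of the path with $|\varphi|\le1$, and let $\epsilon,\beta\in(0,1/2)$. A further $k^2\epsilon^{-2}\log(1/\beta)\poly(d,\ell)$ operations estimate $\E\{\varphi(\x_{0:k})\mid y_{1:k}\}$ within $\epsilon+2\alpha$, with probability at least $1-\beta$.
\end{enumerate}
\end{theorem}
\end{framed}

In Statement 1, $\alpha$ enters the cost only through its logarithm. Taking $\alpha$ to be a negative power of $X$ therefore gives relative accuracy even for polynomially rare states. Statement 2 sandwiches the conditional mean of every coordinate.

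Statement 3 is already available at $\theta=1$. Thus, for fixed $d$, estimating a posterior mean at each of $T$ times costs $(S+\epsilon^{-2})T^3$ operations up to logarithms, against $S^{2d}T$ for (\ref{eq:filter}).

For discrete observations the theorem also applies to individual sample paths. If it is run with $\alpha p_0$ in place of $\alpha$, it fails with probability at most $\alpha$ on each observation path of probability at least $p_0$.

\section{Construction of an Importance Distribution}\label{sec:is}
We now treat a single MTP2 function $f$ of $D$ variables. The filter will use $D=2d$.

For a sublattice $H\subseteq[S]^D$, let $H_l$ be the set of values of its $l$th coordinate. For $s\in H_l$, let $p_l(s)$ and $q_l(s)$ be the least and greatest points of $H$ whose $l$th coordinate is $s$. These at most $2DS$ points form the \emph{table} of $H$. A \emph{$\delta$-oracle} for $f$ returns, at any point $x$ of the support, a number $\hat F(x)$ within $\delta$ of $F(x)=\log f(x)$. Its errors may be chosen adversarially.

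\begin{framed}
\begin{theorem}\label{thm:is}
Let $\theta,\eta,\beta\in(0,1]$, and put $\lambda=2+\log(S/(\eta\beta))$ and $\delta=\theta/(44D^2\ell)$. Let $f\not\equiv0$ be MTP2 on $[S]^D$, given by the table of its support and a $(\delta/2)$-oracle. In $S(\lambda/\theta)^{O(D^4)}$ operations one can compute the table of a sublattice $H$ of the support, a number $c$, and explicit conditional pmfs $\nu(x_j\mid x_{j+1},\ldots,x_D)$, $1\le j\le D$. With probability at least $1-\beta$:
\begin{enumerate}
\item $f<\eta S^{-D}\max f$ outside $H$;
\item $c=e^{\pm\theta}\sum_Hf$, and each conditional of $\nu$ is within a factor $e^{\theta/D}$ of the corresponding conditional of the pmf proportional to $f1_H$.
\end{enumerate}
\end{theorem}
\end{framed}

\begin{corollary}[Sampling and integration]\label{cor:static}
Let $f$ be any positive MTP2 function on $[S]^d$, and let $Z=\sum f$. There is a computation of $S(2+\log(S/\beta))^{O(d^4)}$ operations after which, with probability at least $1-\beta$, the following are possible. Exact samples from $f/Z$ can be drawn at expected cost $\poly(d,\ell)$ each. The constant $Z$ can be estimated within a factor $1\pm\epsilon$, with probability $0.9$, from $O(\epsilon^{-2})$ further evaluations.
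\end{corollary}

The construction has two stages.

\subsection{Restriction to a Sublattice}
The function $F$ may have enormous oscillation. Discarding its low values would in general destroy total positivity, so we retain a whole sublattice around the high ones.

\begin{lemma}\label{lem:local}
Let $f\not\equiv0$ be MTP2, given by the table of its support and a $1$-oracle, and let $\Delta_0\ge0$. In $S\ell^{O(D)}$ operations one can compute the table of a sublattice of the support that contains $\{F\ge\max F-\Delta_0\}$, and on which $F$ has oscillation at most $D^2\Delta_0+\ell^{O(D)}$.
\end{lemma}

\subsection{Few Profiles Describe All Conditional Distributions}
Write $x=(t,u)$, where $t$ is the first coordinate. There may be $S^{D-1}$ different profiles $t\mapsto F(t,u)$. On an interval $[s,s']$, supermodularity shows that the profiles at $u\le u'$ differ by a constant, up to an error of $\psi(u')-\psi(u)$. Here
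\[\psi(u)=F(s',u)-F(s,u)\]
is nondecreasing. So we seek a partition into few boxes on which $\psi$ is nearly constant.

Monotonicity alone does not give such a partition, as the indicator of a half space shows. But $\psi$ is also a difference of two bounded supermodular functions, and the next lemma turns this into a bound that does not involve $S$.

\begin{lemma}\label{lem:key}
Let $F_0,F_1$ be supermodular on a sublattice $G\subseteq[S]^D$, each with oscillation at most $\Delta$, and suppose that $\psi=F_1-F_0$ is nondecreasing. Let $0<\delta\le\Delta$. Suppose that the points $x^i\le z^i$ of $G$, $1\le i\le n$, satisfy
\begin{equation}\label{eq:wit}
\psi(z^i)-\psi(x^i)>\delta\ \text{ for all }i,\qquad z^i\le x^i\vee x^j\ \text{ for }i<j.
\end{equation}
Then $n\le M$, where $M=2^{(D+3)(D^2+D\lceil\log_2(2\Delta/\delta)\rceil+D+1)}$.
\end{lemma}

\begin{lemma}\label{lem:line}
Let $f$ be MTP2 with support $H$, given by the table of $H$ and a $\delta$-oracle. Suppose that $F$ has oscillation at most $\Delta$ on $H$, where $\Delta\ge\delta$. In $S(2M\ell+1)^D\poly(D,\ell)$ operations one can construct an explicit conditional pmf $\nu(t\mid u)$, for $u$ in the projection of $H$, that vanishes for $(t,u)\notin H$ and satisfies
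\[\nu(t\mid u)=e^{\pm44D\ell\delta}\,\frac{f(t,u)}{\sum_sf(s,u)}\qquad\text{for all }(t,u)\in H.\]
\end{lemma}

Theorem~\ref{thm:is} follows by applying Lemma~\ref{lem:line} to the successive marginals of $f1_H$, which are again MTP2.

\section{A Branching Importance Sampling Filter}\label{sec:filter}
At time $k$ the filter chooses a sublattice $H^k\subseteq[S]^{2d}$ of retained transitions. Define $\rho_0=\pi_0$ and
\begin{equation}\label{eq:rho}
f_k(x,z)=\rho_{k-1}(x)P(x,z)B(z,y_k),\qquad
\rho_k(z)=\sum_{x:(x,z)\in H^k}f_k(x,z).
\end{equation}
These functions are never tabulated. The indicator of a sublattice is MTP2, and $f_k$ is a marginal of (\ref{eq:joint}) multiplied by such indicators. By Result~\ref{res:kr}, $f_k$ is exactly MTP2.

Suppose that Theorem~\ref{thm:is} has been applied to $f_1,\ldots,f_k$, with the coordinates of $x$ listed before those of $z$. It yields numbers $c_j$ and explicit pmfs $\nu_j(x,z)=\nu_j(x\mid z)\nu_j(z)$. Put $g_0=\pi_0$ and, for $j\ge1$,
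\[g_j(z)=c_j\nu_j(z),\qquad
w_j(x,z)=\frac{g_{j-1}(x)P(x,z)B(z,y_j)}{c_j\nu_j(x,z)}.\]
The correction $r_j=\rho_j/g_j$, defined on the support of $\rho_j$, is estimated by a \emph{backward run}. A particle at state $z$ and time $j\ge1$ draws $x\sim\nu_j(\cdot\mid z)$. It is replaced by particles at state $x$ and time $j-1$, whose number is $w_j(x,z)$ rounded up or down at random so as to preserve the mean. Particles act independently. Let $N$ be the number that reach time $0$.

\begin{lemma}\label{lem:branch}
Suppose that the conclusions of Theorem~\ref{thm:is} hold for $f_1,\ldots,f_k$, with $k\ge1$. A run started from one particle at time $k$, at a state $z$ with $\rho_k(z)>0$, satisfies
\[\E N=r_k(z)\in[e^{-2},e^2],\qquad \E N^2=O(k),\]
and has expected cost $k\poly(d,\ell)$. Consequently, for $\delta,\beta\in(0,1/2)$, one can compute $\log\rho_k(z)$ within $\delta$, with failure probability $\beta$, in $k^2\delta^{-2}\log(1/\beta)\poly(d,\ell)$ operations.
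\end{lemma}

\begin{framed}
\noindent\textbf{Algorithm 1: the filter at time $k$}

\noindent\textbf{Step 1.} From the table of $H^{k-1}$, form the table of the support of $f_k$, namely $\{\rho_{k-1}>0\}\times[S]^d$. For $k=1$ the support is $[S]^{2d}$.

\noindent\textbf{Step 2.} Apply Theorem~\ref{thm:is} to $f_k$ with the given $\theta$, with $\eta=\alpha^2/(2T^2)$ and with $\beta=\alpha/(4T)$. Answer each oracle call by estimating $\rho_{k-1}(x)$ from backward runs. For $k=1$, evaluate $\pi_0(x)$ directly.

\noindent\textbf{Step 3.} Store $H^k$, $c_k$ and $\nu_k(x,z)$. Return $c_k$ and $\nu_k(z)$.
\end{framed}

The errors in $\nu_1,\ldots,\nu_{k-1}$ affect the variance of the oracle but not its mean. The only bias passed from step to step is the mass discarded in (\ref{eq:rho}), and reducing that mass costs only logarithmic factors.

\section{Analysis of Optimality}
The last theorem concerns the number of evaluations made by any randomized algorithm. All other computation is free.

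\begin{framed}
\begin{theorem}\label{thm:lower}
\begin{enumerate}
\item Let $\theta=\alpha=0.1$. An algorithm that achieves (\ref{eq:main}) at $k=1$ with probability $0.9$, for all models satisfying (A1) and (A2), needs $\Omega(S)$ evaluations. If (A2) is dropped, it needs $\Omega(X)$.
\item Fix $d$. Suppose that, for every positive MTP2 function $f$ on $[S]^d$, an algorithm returns with probability $0.9$ a pmf $\bar\pi$ such that $\bar\pi\ge_{\rm TP2}\pi$ and $\|\bar\pi-\pi\|_1\le1/4$, where $\pi=f/\sum f$. For large $S$ it needs at least $a_dS^{(d+1)/2}$ evaluations, where $a_d>0$ depends only on $d$.
\end{enumerate}
\end{theorem}
\end{framed}

Statement 2 describes a single Bayes update with a uniform prior and likelihood $f$. It explains why Theorem~\ref{thm:main} uses first order dominance. Total positivity of the \emph{model} makes filtering cheap, but a \emph{bound} in the TP2 order has to be correct at too many individual points.

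\section{Discussion}
For each fixed dimension, the cost of summing, sampling and filtering an MTP2 model is nearly linear in the number of values of one coordinate. This matches what was known for maximization.

The results are asymptotic, and the exponent $O(d^4)$ on the logarithm is too large for the stated bounds to be practical. A bound polynomial in $d$ in Corollary~\ref{cor:static} would give a fully polynomial approximation scheme for \#BIS \cite{GJ07}, but there may be much room between these extremes. We have not optimized the factor $k^2$ or studied rounding errors. Unlike the ordinal bounds of \cite{KR14}, ours can fail with a small probability. Finally, (A2) restricts the sign of the interactions: it admits sensors of differences, but not the sensor of a sum used in the numerical example of \cite{KR14}.

\appendix[Proofs]

\subsection{Working with Tables}
We record four elementary facts about a sublattice $H$.

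(L1) If $x\in H$ and $x_l\ge s\in H_l$, then $x\wedge p_l(s)\in H$ has $l$th coordinate $s$, so $x\ge p_l(s)$. The dual statement holds for $q_l$. Hence $x\in H$ if and only if $x_l\in H_l$ and $p_l(x_l)\le x$ for all $l$. In that case $x=\bigvee_lp_l(x_l)$.

(L2) Given a box, shrink its sides to intervals $[s_l,t_l]$ with endpoints in $H_l$. If this is impossible, the box misses $H$. Otherwise put $a=\bigvee_lp_l(s_l)$ and $b=\bigwedge_lq_l(t_l)$. By (L1), the box meets $H$ exactly when $a\le b$, and then $a,b$ are the least and greatest points of the intersection. This takes $\poly(D,\ell)$ operations.

(L3) If $a\le b$ lie in $H$ and $w\in H$, then $(w\vee a)\wedge b\in H\cap[a,b]$. We call this \emph{clamping} $w$ to $[a,b]$. Clamping $p_l(s)$ shows that every $s\in H_l\cap[a_l,b_l]$ is the $l$th coordinate of a point of $H\cap[a,b]$.

(L4) If $H$ is the sublattice generated by a set $W$, then $H_l=\{w_l:w\in W\}$ and $p_l(s)=\bigwedge\{w\in W:w_l\ge s\}$, with the dual formula for $q_l$. Indeed, this meet $p$ lies in $H$ and has $l$th coordinate $s$, while $\{x:x_l<s\text{ or }x\ge p\}$ is a sublattice containing $W$. The table is therefore found by sorting $W$ on each coordinate. Each $p_l(s)$ is a meet of at most $D$ points of $W$.

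A coordinate projection of $H$ is a sublattice, whose table is obtained by deleting coordinates.

\subsection{Proof of Lemma~\ref{lem:local}}
Here $H$ denotes the support of $f$. Put $\kappa=2\ell^D$.

\emph{Step 1: approximate maximization.} Define the size of $[a,b]$ as $1+\|b-a\|_1$. Let $Q$ be a box that meets $H$ and has at most $j$ sides containing more than one value. By induction on $j$, we find a point of $H\cap Q$ where $F$ is within $\kappa_j$ of its maximum on $H\cap Q$. Here $\kappa_0=0$ and $\kappa_j=\ell\kappa_{j-1}+2\le\kappa$. A single point needs no search. Otherwise choose a nontrivial side $l$ and perform the following \emph{sweep}.

If the current box misses $H$, stop. If not, shrink it to $[a,b]$ by (L2), and let $s$ be a median of $H_l\cap[a_l,b_l]$. The slice $x_l=s$ of this box meets $H$ by (L3). Find an approximate maximizer $c$ on the slice by induction, and record it. Recurse on
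\[[a,c]\cap\{x_l<s\}\quad\text{and}\quad[c,b]\cap\{x_l>s\}.\]

If $x\in H\cap[a,b]$ and $x_l<s$, then $x\vee c$ lies in the slice, so
\[F(x\wedge c)\ge F(x)+F(c)-F(x\vee c)\ge F(x)-\kappa_{j-1}.\]
The point $x\wedge c$ lies in the first child and has $l$th coordinate $x_l$. The case $x_l>s$ is dual. There are at most $\ell$ levels, so
\begin{equation}\label{eq:sweep}
\text{each }x\in H\cap Q\text{ has a recorded }c\text{ with }c_l=x_l\text{ and }F(c)\ge F(x)-\ell\kappa_{j-1}.
\end{equation}
Return the recorded point with the largest $\hat F$, which loses at most $2$ more. The sizes of the children sum to at most the size of their parent. Hence a box of size $n$ costs $n\ell^{O(D)}$ operations. Call this routine \textsc{Max}.

\emph{Step 2: generators.} Let $c^*$ be the output of \textsc{Max} on $[S]^D$, and put $\tau=\hat F(c^*)-1-\Delta_0$. Then
\[\max F-\Delta_0-\kappa-2\le\tau\le\max F-\Delta_0.\]
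Call $x\in H$ a \emph{target} if $F(x)\ge\tau$. We build a set $W\subseteq H$.

First sweep $[S]^D$ along each coordinate, and put in $W$ the recorded points with $\hat F\ge\tau-\kappa-1$. By (\ref{eq:sweep}), for each target $x$ and each $l$, some $w\in W$ has $w_l=x_l$.

Next treat each ordered pair $l\ne m$ as follows. Say that $w$ \emph{serves} $x$ if $w_l\ge x_l$ and $w_m\le x_m$. A node of depth $h$ in the following recursion has a box $[a,b]$ and an interval $I\subseteq[S]$. Put $\tau_h=\tau-h\kappa$. We maintain this invariant: every target $x$ with $x_l\in I$ is served either by a point of $W$, or by a \emph{proxy} $x'\in H\cap[a,b]$ with $F(x')\ge\tau_h$. At the root, the box is $[S]^D$, $I=[S]$ and $x'=x$.

If $I$ is empty, stop. Otherwise let $s$ be its midpoint, let $I^-$ and $I^+$ be the parts strictly below and above $s$, and put
\[C_t=\{w\in H\cap[a,b]:w_l\ge s,\ w_m\le t\},\qquad0\le t\le S.\]
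Say that $t$ \emph{passes} if $C_t\ne\emptyset$ and \textsc{Max} returns a point of $C_t$ with $\hat F\ge\tau_h-\kappa-1$. If $t$ fails, then $C_t$ contains no proxy. The value $0$ always fails.

If $S$ fails, every target with a proxy has $x_l<s$, and we recurse on $([a,b],I^-)$ alone. Otherwise bisection finds a passing $t$ for which $t-1$ fails. Add the corresponding point $c\in C_t$ to $W$, and recurse on $([a,c],I^-)$ and $([c,b],I^+)$. For a target $x$ with proxy $x'$ there are three cases.
\begin{itemize}
\item If $x_l\le s$ and $x_m\ge t$, then $c$ serves $x$.
\item If $x_l\le s$ and $x_m<t$, then $x'\notin C_{t-1}$ forces $x_l\le x'_l<s$. Since $x'\vee c\in C_t$, we have $F(x'\wedge c)\ge F(x')-\kappa$. Thus $x'\wedge c$ is a proxy in the first child.
\item If $x_l>s$, then $x'\notin C_{t-1}$ forces $x'_m\ge t$. Since $x'\wedge c\in C_t$, we have $F(x'\vee c)\ge F(x')-\kappa$. Thus $x'\vee c$ is a proxy in the second child.
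\end{itemize}
Hence every target is eventually served by $W$. There are at most $\ell$ levels with nonempty intervals, and the box sizes on each level sum to at most $(D+1)S$. The total cost is $S\ell^{O(D)}$. Every $w\in W$ has $F(w)\ge\tau-\ell\kappa-2$.

\emph{Step 3: the sublattice.} By (L4) and (L1), the sublattice generated by $W$ contains every target. Let $E=\max F-F\ge0$. By supermodularity, $E(x\vee w)$ and $E(x\wedge w)$ are each at most $E(x)+E(w)$. Every point of the generated sublattice is a join of $D$ meets of at most $D$ generators each. On it, therefore,
\[0\le E\le D^2\bigl(\Delta_0+(\ell+1)\kappa+4\bigr).\]
\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:key}}
We shrink the family of pairs in rounds. A round is possible whenever at least $2^{D+3}$ pairs remain, and it keeps at least a fraction $2^{-(D+3)}$ of them. It suffices to show that there are at most $D^2+D\lceil\log_2(2\Delta/\delta)\rceil+D$ rounds.

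For the current family put $a=\bigwedge_ix^i$ and $b=\bigvee_iz^i$. Its \emph{span} is $\psi(b)-\psi(a)$, which lies in $(\delta,2\Delta]$. Call an ordered pair of distinct coordinates $(l,m)$ \emph{free} if some $w\in G$ has $w_l\ge b_l$ and $w_m\le a_m$. Passing to a subfamily does not increase the span, and free pairs stay free.

To begin a round, split the current indices into an earlier half $A_1$ and a later half $A_2$. For each coordinate $l$ in turn, let $\mu_1,\mu_2$ be medians of $x^i_l$ over the current $A_1,A_2$.
\begin{itemize}
\item If $\mu_1\le\mu_2$, keep the indices with $x^i_l\le\mu_1$ in $A_1$ and those with $x^i_l\ge\mu_2$ in $A_2$. Put $l$ in a set $V$.
\item Otherwise keep those with $x^i_l\ge\mu_1$ in $A_1$ and those with $x^i_l\le\mu_2$ in $A_2$. Put $l$ in a set $U$.
\end{itemize}
Finally delete the last index $j^*$ of $A_2$. Each of $A_1,A_2$ retains the required fraction of the family.

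Let $i\in A_1$ and $j\in A_2$. By (\ref{eq:wit}),
\[z^i_V\le x^j_V,\qquad z^i_U=x^i_U,\qquad z^j_U\le x^j_U\vee x^{j^*}_U\le x^i_U.\]
In particular $V\ne\emptyset$, because $z^i\ne x^i$. Defining $a^1,b^1$ and $a^2,b^2$ from $A_1$ and $A_2$ in the same way as $a,b$, we obtain
\begin{equation}\label{eq:sep}
b^1_V\le a^2_V,\qquad b^2_U\le a^1_U.
\end{equation}

\emph{Case 1: $U$ is empty.} Then $a\le a^1\le b^1\le a^2\le b^2\le b$. One of $A_1,A_2$ has at most half the current span. Keep that one.

\emph{Case 2: some pair in $V\times U$ or $U\times V$ is not free.} By (\ref{eq:sep}), the point $a^2$ makes all of $V\times U$ free for $A_1$, and $a^1$ makes all of $U\times V$ free for $A_2$. Keep a subfamily that gains a free pair.

\emph{Case 3: $U$ is nonempty and all these pairs are free.} Let $w^{lm}$ witness that $(l,m)$ is free. The point $\bigvee_{l\in U}\bigwedge_{m\in V}w^{lm}$ is at least $b$ on $U$ and at most $a$ on $V$. Clamping it to $[a,b]$ gives $(b_U,a_V)\in G$. In the same way $(a_U,b_V)\in G$. Taking joins and meets with these two points shows that
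\[(b_U,v),\ (a_U,v)\in G\quad\text{for all }v\in G':=\{x_V:x\in G\cap[a,b]\}.\]
On the sublattice $G'$ define $F'_0(v)=F_0(a_U,v)$ and $F'_1(v)=F_1(b_U,v)$. Both are supermodular with oscillation at most $\Delta$. Their difference
\[\psi'(v)=\psi(a_U,v)+\bigl(F_1(b_U,v)-F_1(a_U,v)\bigr)\]
is nondecreasing. For $i\in A_1$ we have $a_U\le x^i_U=z^i_U\le b_U$, so supermodularity gives
\[F'_1(z^i_V)-F'_1(x^i_V)\ge F_1(z^i)-F_1(x^i),\qquad
F'_0(z^i_V)-F'_0(x^i_V)\le F_0(z^i)-F_0(x^i).\]
Hence the pairs $(x^i_V,z^i_V)$, $i\in A_1$, satisfy (\ref{eq:wit}) for $\psi'$. Continue with this instance, which has fewer coordinates. Free pairs within $V$ remain free, as is seen by clamping their witnesses to $[a,b]$ and projecting.

Case 3 occurs at most $D-1$ times, and Case 2 at most $D^2$ times in all. In each of the at most $D$ stretches separated by Case 3, Case 1 occurs at most $\log_2(2\Delta/\delta)$ times. This gives the required bound on the number of rounds. \hfill$\square$

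\subsection{Proof of Lemma~\ref{lem:line}}
For $D=1$, tabulate the oracle and its prefix sums. Let $D\ge2$, and let $H'$ be the projection of $H$ that deletes the first coordinate. Write $p'_m$ for its table, indexing its coordinates by $1\le m\le D-1$. If $|H_1|=1$ there is nothing to do.

Build a balanced binary tree of intervals $J=[s,s']\cap H_1$. The root is $H_1$, the leaves are pairs of consecutive values, and the two children of an interval share its median. Then $\sum_J|J|=O(S\ell)$.

\emph{Step 1: a decision tree for each $J$.} Put
\[G=\{u:(s,u)\in H,\ (s',u)\in H\},\qquad\psi(u)=F(s',u)-F(s,u).\]
The set $G$ consists of the points of $H'$ that lie above the projection of $p_1(s')$ and below the projection of $q_1(s)$. Necessity is clear. For sufficiency, take such a $u$ and a point $(t,u)\in H$. Its join with $p_1(s')$ and its meet with $q_1(s)$ both project to $u$, and (L3) applies between them. Thus $G$ is the intersection of $H'$ with a box, and (L2) can be used for it. By (L3), $(t,u)\in H$ for all $t\in J$ and $u\in G$. By supermodularity, $\psi$ is nondecreasing on $G$.

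Fix a recursive halving of $[S]$, and call the resulting intervals dyadic. The nodes of the decision tree are boxes $Q$ with dyadic sides, starting from $[S]^{D-1}$. If $Q$ misses $G$, it is an unused leaf. Otherwise let $a,b$ be the least and greatest points of $G\cap Q$, and form the chain
\[a^{(0)}=a,\qquad a^{(m)}=a^{(m-1)}\vee p'_m(b_m),\quad1\le m\le D-1.\]
It lies in $G\cap Q$ and ends at $b$. The oracle gives each increment $\psi(a^{(m)})-\psi(a^{(m-1)})$ within $4\delta$.

If every estimate is at most $5\delta$, make $Q$ a leaf with \emph{anchor} $a$. Then $\psi(b)-\psi(a)\le9D\delta$. Otherwise choose an $m$ whose estimate exceeds $5\delta$, and bisect side $m$ of $Q$. The true increment then exceeds $\delta$. That side has at least two values, since $a^{(m-1)}_m=b_m$ would give $a^{(m)}=a^{(m-1)}$ by (L1).

\emph{Step 2: the size of the decision tree.} Let $I_1<\cdots<I_n$ be disjoint intervals, each of which is bisected as side $m$ of some node. From a node that bisects $I_i$, take
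\[x^i=a^{(m-1)},\qquad t_i=b_m\in I_i,\qquad z^i=a^{(m)}=x^i\vee p'_m(t_i).\]
For $j>i$ we have $x^j_m\in I_j$, so $x^j\ge p'_m(t_i)$ by (L1). Thus (\ref{eq:wit}) holds. Lemma~\ref{lem:key}, with $F_0=F(s,\cdot)$ and $F_1=F(s',\cdot)$, gives $n\le M$.

Applying this to each dyadic level shows that at most $M\ell$ distinct intervals are ever bisected on a given axis. Hence at most $2M\ell+1$ intervals occur on it. Distinct nodes are distinct boxes, so the tree has at most $(2M\ell+1)^D$ nodes. Its depth is at most $D\ell$.

\emph{Step 3: the conditional pmf.} For each $J$ and each of its anchors $a$, store $\hat F(t,a)$ for $t\in J$, together with prefix sums of their exponentials. The total cost is as stated in the lemma.

If $u\in G$ lies in a leaf with anchor $a$, then $a\le u\le b$, and $F(t,u)-F(t,a)$ is nondecreasing in $t\in J$. Therefore
\begin{equation}\label{eq:profile}
0\le\bigl(F(t,u)-F(s,u)\bigr)-\bigl(F(t,a)-F(s,a)\bigr)\le\psi(u)-\psi(a)\le9D\delta.
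\end{equation}

Now take any $u\in H'$. By (L2) and (L3), $\{t:(t,u)\in H\}$ is a computable interval $[s_-,s_+]\cap H_1$. If it is a single point, use the unit mass there. Otherwise it is a union of at most $2\ell$ tree intervals $J$ that meet only at endpoints, and $u$ belongs to the set $G$ of each.

Look up the anchor of $u$ for each $J$, and join the stored profiles at their common endpoints. By (\ref{eq:profile}), the result approximates $F(t,u)-F(s_-,u)$ within $2\ell(9D+2)\delta\le22D\ell\delta$. Exponentiating and normalizing defines $\nu(\cdot\mid u)$ and at most doubles the error. The stored prefix sums allow normalization, evaluation and sampling in $\poly(D,\ell)$ operations. \hfill$\square$

\subsection{Proofs of Theorem~\ref{thm:is} and Corollary~\ref{cor:static}}
Lemma~\ref{lem:local} with $\Delta_0=\log(S^D/\eta)$ gives $H$ and Statement 1. For $1\le j\le D+1$, let $f^{(j)}$ be the sum of $f1_H$ over its first $j-1$ coordinates. It is MTP2, and its support is a projection of $H$. Summation increases the oscillation of the logarithm by at most $D\log S$, so all these oscillations are at most some $\Delta=\lambda^{O(D)}$. Consequently
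\[M=(\lambda/\theta)^{O(D^3)},\qquad(2M\ell+1)^D=(\lambda/\theta)^{O(D^4)}.\]

Apply Lemma~\ref{lem:line} successively to $f^{(1)},\ldots,f^{(D)}$. Each resulting conditional has logarithmic error at most $44D\ell\delta=\theta/D$. It remains to supply the $\delta$-oracles, of which the first is given.

Suppose that $j$ conditionals have been built. To evaluate $f^{(j+1)}(u)$, draw $v=(x_1,\ldots,x_j)$ from their product $\nu(\cdot\mid u)$. The ratio $f(v,u)/\nu(v\mid u)$ has mean $f^{(j+1)}(u)$, and always lies within a factor $e$ of that mean. By Hoeffding's inequality, an average of $O(\delta^{-2}\log(2/\beta'))$ independent copies is within a factor $e^{\delta/2}$ of the mean, except with probability $\beta'$. Using the given oracle in place of $f$ changes the average by at most another factor $e^{\delta/2}$. For $j=D$ this procedure gives $c$.

Take $\beta'$ to be $\beta$ divided by the bound on the total number of such evaluations. A union bound proves the theorem. The operation count is enforced on failed executions by stopping when it is exceeded.

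For the corollary take $\theta=\eta=1$, and put $\mu=(\nu+S^{-d})/2$. On $H$ we have $f\le e^2c\nu$. The set $H$ contains a maximizer of $f$, so outside $H$ we have $f\le S^{-d}\sum_Hf\le ecS^{-d}$. Thus $f\le2e^2c\mu$ everywhere, while $c\le eZ$. Rejection sampling from $\mu$ is therefore exact, and accepts with probability at least $1/(2e^3)$. Under $\mu$, the ratio $f/\mu$ has mean $Z$ and is at most $2e^3Z$, which gives the estimate of $Z$. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:branch}}
Since $\theta\le1$, we have $c_j\nu_j(x,z)=e^{\pm2}f_j(x,z)$ on $H^j$. Hence $r_j\in[e^{-2},e^2]$, with $r_0=1$, and
\[w_j(x,z)=\frac{f_j(x,z)}{r_{j-1}(x)\,c_j\nu_j(x,z)}\le e^4<55,\qquad
\sum_x\nu_j(x\mid z)w_j(x,z)r_{j-1}(x)=r_j(z).\]

Let $N_j$ be the number of particles at time $j$, and let $Y_j$ be the sum of $r_j$ over them. The last identity shows that $Y_k,Y_{k-1},\ldots,Y_0=N$ is a martingale. Thus $\E N=r_k(z)$ and $\E N_j\le e^2\E Y_j\le e^4$, which also bounds the expected cost.

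Given the particles at time $j$, their contributions to $Y_{j-1}$ are independent and lie in $[0,55e^2]$. Orthogonality of martingale increments gives
\[\operatorname{Var}N\le(55e^2)^2\sum_{j=1}^k\E N_j=O(k).\]

By Chebyshev's inequality, the average of $N$ over a batch of $O(k\delta^{-2})$ runs is $e^{\pm\delta}r_k(z)$ with probability at least $0.9$. Abandon a batch if its cost exceeds ten times the bound on its expected cost. It still succeeds with probability at least $0.8$. Take the median of $O(\log(1/\beta))$ batches, counting abandoned ones as zero, and multiply by $g_k(z)$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:main}}
\emph{Cost and Monte Carlo error.} Step 2 of Algorithm 1 makes at most $n=S(\Lambda/\theta)^{O(d^4)}$ oracle calls. Answer each by Lemma~\ref{lem:branch}, to the accuracy required in Theorem~\ref{thm:is} and with failure probability $\alpha/(4Tn)$. This gives the stated cost.

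Let $\mathcal E_k$ be the event that, at times $1,\ldots,k$, all these answers are accurate and the conclusions of Theorem~\ref{thm:is} hold. For every observation sequence, given $\mathcal E_{k-1}$, time $k$ fails with probability at most $\alpha/(2T)$. Hence $\prob(\mathcal E_T)\ge1-\alpha/2$.

\emph{Discarded mass.} Let $\omega$ denote the algorithm's random draws, which are independent of the HMM. The set $H^j$ and the event $\mathcal E_j$ are determined by $(y_{1:j},\omega)$. If the algorithm has stopped, set $H^j=[S]^{2d}$. Let $\sigma$ be the first $j$ at which the true transition $(\x_{j-1},\x_j)$ is outside $H^j$. On $\mathcal E_j$,
\[\prob(\sigma=j\mid y_{1:j},\omega)
=\frac{\sum_{(x,z)\notin H^j}f_j(x,z)}{p(y_{1:j})}
\le\frac{\eta\max f_j}{p(y_{1:j})}\le\eta.\]
Put $Z_k=\sum_z\rho_k(z)$ and
\[R_k=Z_k/p(y_{1:k})=\prob(\sigma>k\mid y_{1:k},\omega).\]
Since $\mathcal E_k\subseteq\mathcal E_j$ for $j\le k$,
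\[\E\{(1-R_k)1_{\mathcal E_k}\}\le\sum_{j\le k}\prob(\{\sigma=j\}\cap\mathcal E_j)\le k\eta.\]
By Markov's inequality and a union bound, the probability that $\mathcal E_T$ holds and some $R_k$ is below $1-\alpha$ is at most $T^2\eta/\alpha=\alpha/2$. So, with probability at least $1-\alpha$, $\mathcal E_T$ holds and $R_k\ge1-\alpha$ for all $k\le T$. Assume this from now on.

\emph{Statements 1 and 2.} We have
\[\pi_k=R_k\,\rho_k/Z_k+(1-R_k)\mu_k\]
for some pmf $\mu_k$. Moreover $\nu_k=e^{\pm\theta}\rho_k/Z_k$ on their common support, and $c_k=e^{\pm\theta}Z_k$. This proves Statement 1. In particular, $\pi_k-\gamma\nu_k$ is a nonnegative measure of mass $1-\gamma\le\theta+\alpha$. Moving that mass to the least or to the greatest state proves Statement 2.

\emph{Statement 3.} Start a backward run at time $k$ from $z\sim\nu_k$. The expected number of particles at time $0$ whose ancestral line is a given retained path $\x_{0:k}$ equals
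\[\nu_k(\x_k)\prod_{j=1}^k\nu_j(\x_{j-1}\mid\x_j)\,w_j(\x_{j-1},\x_j)=\frac{p(\x_{0:k},y_{1:k})}{c_k},\]
because the factors $g_j$ cancel. No other path occurs.

Let $N_\varphi$ be the sum of $\varphi$ over the ancestral lines of the particles at time $0$. Then $\E N_\varphi/\E N$ is the posterior mean of $\varphi$ conditioned on $\sigma>k$. It is within $2(1-R_k)\le2\alpha$ of the desired mean. Also $\E N=Z_k/c_k\ge e^{-1}$ and $\E N_\varphi^2\le\E N^2=O(k)$. Estimate both expectations to within a small constant times $\epsilon$, by the batching used for Lemma~\ref{lem:branch}, and take their ratio. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:lower}}
\emph{Statement 1.} Take a uniform prior, uninformative observations, and
\[P(x,z)=0.1/X+0.9\cdot1_A(z)/|A|.\]
If $A=\{z:z_1=s\}$ for an unknown $s$, then (A1) and (A2) hold. Inequality (\ref{eq:main}) forces $\nu_1(A)\ge0.8e^{-0.1}>1/2$, which identifies $s$. Each evaluation tests one candidate. For uniformly random $s$, an algorithm making $n$ evaluations therefore succeeds with probability at most $(n+1)/S$. Without (A2), let $A$ be an unknown single state. There are then $X$ candidates.

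\emph{Statement 2.} Put $\delta=10/S$ and
\[f(x)=\exp\Bigl(-\frac\delta2\sum_{l<m}(x_l-x_m)^2\Bigr),\qquad\pi=f\Big/\sum f.\]
Every mixed second difference of $\log f$ equals $\delta$. By Result~\ref{res:kr}, the function $f^w$ obtained by multiplying the single value $f(w)$ by $e^\delta$ is still MTP2.

On $\{x:\max_l|x_l-x_1|\le\sqrt S\}$, the function $f$ is bounded below by a positive constant depending only on $d$. Hence $\max\pi\le C_dS^{-(d+1)/2}$ for some $C_d$. Suppose that the algorithm makes at most $S^{(d+1)/2}/(20C_d)$ evaluations.

Draw $w\sim\pi$, and run the algorithm on $f$ and on $f^w$ with the same random draws. The run on $f$ evaluates $w$ with probability at most $1/20$, and otherwise the two outputs agree. So with probability at least $3/4$, the output on $f$ is correct for both inputs. Fixing the draws, we obtain a pmf $\bar\pi$ that is correct for $f$, and is also correct for $f^w$ for all $w$ in a set $A$ with $\pi(A)\ge3/4$.

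Let $h=\bar\pi/\pi$ and $\mathbf1=(1,\ldots,1)$. The TP2 inequalities at comparable points show that $h$ is nondecreasing, and that
\[h(w)\ge e^\delta h(w-\mathbf1)\qquad\text{whenever }w\in A\text{ and }w-\mathbf1\in[S]^d.\]
Since $\|\bar\pi-\pi\|_1\le1/4$, the set $G=\{1/2\le h\le3/2\}$ has $\pi(G)\ge1/2$. Thus $\pi(A\cap G)\ge1/4$.

On the other hand, each line parallel to $\mathbf1$ contains at most $1+(\log3)/\delta$ points of $A\cap G$, and $\pi$ is constant along each such line. On lines with fewer than $S/2$ points we have $f\le e^{-S}$, so their total mass is at most $S^de^{-S}$. Therefore
\[\pi(A\cap G)\le\frac2S+\frac{\log3}5+S^de^{-S}<\frac14\]
for large $S$. This contradiction completes the proof. \hfill$\square$

\end{document}
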